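# The probability of min-max interchangeability in data-driven distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers min-max problems in which one shared convex variable is coupled to many individual nonconcave variables, one for each of $N$ samples. Such problems arise in cooperative Wasserstein distributionally robust optimization, where the algorithm of Cherukuri and Cortés needs the minimum and maximum to be interchangeable. They also arise in Lagrangian duality for separable nonconvex programs. Known results either assume concavity or bound the gap from above. We determine the exact asymptotics for independent samples. Under nondegeneracy hypotheses, the probability that the interchange is valid converges to $\det A/\det H$. Here $A$ is the expected Hessian, and $H$ the Hessian of the expectation, of the optimal value of one sample. The samples whose mass the adversary must split converge to a determinantal point process, and $N^2$ times the gap converges to an explicit random variable. Finally, we show that the main geometric hypothesis holds generically for $C^3$ losses, and we work out three examples.

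## I. Introduction

Agents holding samples of an unknown distribution can obtain a decision with out-of-sample guarantees through distributionally robust optimization (DRO) over a Wasserstein ball. Cherukuri and Cortés [1] showed how to do this without exchanging data. The agents agree on the decision and on one multiplier, each sample receives one adversarial copy, and a saddle-point dynamics moves all these variables.

The design rests on interchanging a minimum and a maximum. This is justified in [1] for three classes of losses, all of which give the adversary a concave problem. For many other losses concavity fails once the ball is large, and it is then unclear whether the saddle point sought by the algorithm exists. The same question appears whenever prices are used to coordinate many agents with nonconvex local problems. We answer it for large random datasets.

*Literature review:* Duality for Wasserstein DRO is developed in [2], [3]. A worst-case distribution, when one exists, can be chosen with at most $N+1$ atoms [3], [4]. Its computation and its role in Nash equilibria are studied in [5], [6]. Gradient methods with one copy per sample typically work in regimes where the inner maximizer is unique [1], [7], [8].

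For general separable problems, the Shapley–Folkman lemma bounds the number of convexified terms by the number of shared variables, which gives a normalized gap $O(1/N)$ [9], [10]. Upper bounds of order $N^{-2}$ are known when the coupling is a smooth penalty [11], [12], and for core allocations of large economies [13]. For random integer programs the corresponding bound is $O(N^{-2}\log^2N)$ [14], [15]. We know of no earlier determination of a nontrivial limiting probability of zero gap, or of the limit law of the gap, in our setting.

The closest distributional results concern quantile regression [16], [17]. There the number of interpolated observations is deterministic, and their covariates have a determinant-weighted law. Our proof borrows the counting idea behind the Kac–Rice formula [18], Stone's local limit theorem [19], and arguments on singular sets from Hamilton–Jacobi theory [20].

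*Statement of contributions:* Let $\phi(\theta,z)$ be the adversary's optimal value for a sample $z$ and shared variable $\theta$, and let $\theta^*$ minimize its expectation. Our first contribution is the formula
$$\lim_{N\to\infty}\mathbb P(\min\max=\max\min)=\frac{\det\mathbb E[\nabla^2_\theta\phi(\theta^*,z)]}{\det\nabla^2_\theta\,\mathbb E[\phi(\theta^*,z)]}.$$
Under our hypotheses this limit is positive, however nonconcave the problem is. It is less than one whenever ties between maximizers contribute curvature, so more data does not restore the interchange.

Our second contribution is the joint limit law of the split samples, their weights, and the gap. In particular, a nonzero gap has exact order $N^{-2}$. Our third contribution verifies the geometric hypothesis of these results for every $C^3$ loss, at almost every radius and linear perturbation.

## II. Preliminaries

We collect here the notation and the standard tools used below.

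*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_M^2=y^\top My$, and $r_+=\max\{r,0\}$. The closed ball of radius $r$ about the origin of $\mathbb R^p$ is $\mathbb B_r$. Lebesgue measure is $\mathrm{vol}$, and $\mathcal H^j$ is $j$-dimensional Hausdorff measure. A function is $C^{1,1}$ if its gradient is Lipschitz, and $C_c$ denotes the continuous functions with compact support.

*2) Convex analysis:* Let $W$ be convex and $\ell$-Lipschitz on an open ball $U\subset\mathbb R^m$ of radius $r$. Then $W$ is twice differentiable almost everywhere and $\nabla W$ has bounded variation. The divergence theorem gives
$$\mathrm{TV}_U(\nabla W)+\int_U\operatorname{tr}\nabla^2W\le C_m\,\ell\,r^{m-1},\tag{1}$$
where $\mathrm{TV}_U$ is total variation on $U$. Composition with a Lipschitz map increases total variation by at most a constant factor [21]. We also use Danskin's formula: the subdifferential of the maximum of a compact family of $C^1$ convex functions is the convex hull of the active gradients.

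*3) Probability:* For a Poisson process $\Pi$ of intensity $\mu$ and a nonnegative $F$ symmetric in its first $k$ arguments, the Mecke formula [22] reads
$$\mathbb E\sum_{\{y_1,\dots,y_k\}\subset\Pi}F(y_1,\dots,y_k;\Pi\setminus\{y_1,\dots,y_k\})=\frac1{k!}\int\mathbb E F(y_1,\dots,y_k;\Pi)\,d\mu^k .$$
A random vector $V$ is *nonlattice* if $|\mathbb Ee^{iv^\top V}|<1$ for all $v\ne0$. Its covariance is then nonsingular. We need Stone's theorem [19] for triangular arrays.

**Lemma II.1** *(Local limit theorem):* Let $V_N\in\mathbb R^p$ be uniformly bounded and converge in law to a nonlattice $V$, with $\sqrt N\,\mathbb EV_N\to\beta$. Let $\gamma$ be the centered Gaussian density with the covariance of $V$. For fixed $j\ge0$, let $S_N$ be a sum of $N-j$ independent copies of $V_N$. Then
$$N^{p/2}\,\mathbb Eh(S_N)\to\gamma(\beta)\textstyle\int h\qquad\text{for all }h\in C_c(\mathbb R^p).$$
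The convergence is uniform over bounded equicontinuous families with a common compact support.

*Proof:* Let $\chi_N$ be the characteristic function of $V_N$. On any fixed ball, $|\chi_N(v)|\le e^{-c\|v\|^2}$ for some $c>0$ and all large $N$. Near zero this follows from Taylor's formula, and elsewhere from locally uniform convergence and the nonlattice property.

Fourier inversion and dominated convergence now give the limit for every continuous integrable $h$ whose Fourier transform has compact support. Apply this to $h_0(y)e^{iv^\top y}$, where $h_0$ is a strictly positive function of that kind. By Lévy's continuity theorem, the measures $N^{p/2}h_0(y)\,\mathbb P(S_N\in dy)$ converge weakly to $\gamma(\beta)h_0(y)\,dy$. Both claims follow. ∎

## III. Separable min-max problems

This section recalls two sources of min-max problems for functions of the form
$$L_N(\theta,\xi^1,\dots,\xi^N)=\sum_{k=1}^Ng(\theta,\xi^k,z_k).$$

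Consider first a continuous loss $f(x,\xi)$, convex in $x\in\mathbb R^d$ and of at most quadratic growth in $\xi\in\mathbb R^m$. The DRO problem minimizes the largest expected loss over the 2-Wasserstein ball of radius $\epsilon>0$ about the empirical distribution of $z_1,\dots,z_N$. By duality [1], [3], its value is $N^{-1}\inf_\theta\sup_{\{\xi^k\}}L_N$, where $\theta=(x,\lambda)$, $\lambda\ge0$, and
$$g(\theta,\xi,z)=\lambda\epsilon^2+f(x,\xi)-\lambda\|\xi-z\|^2.\tag{2}$$

In [1], $n$ agents communicate over a connected undirected graph with Laplacian $\mathsf L$. Agent $i$ keeps a copy $\theta^i=(x^i,\lambda^i)$, and agent $v_k$ holds sample $k$. With $\theta_{\mathrm v}$ the stacked copies and $\omega$ a multiplier, the algorithm seeks a saddle point of
$$\tilde L_{\mathrm{aug}}=\frac{\epsilon^2}n\sum_i\lambda^i+\frac1N\sum_k\Big(f(x^{v_k},\xi^k)-\lambda^{v_k}\|\xi^k-z_k\|^2\Big)+\big(\omega+\tfrac12\theta_{\mathrm v}\big)^\top(\mathsf L\otimes I)\theta_{\mathrm v}.\tag{3}$$

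Consider next a separable program over a possibly nonconvex set $\Xi$,
$$\max_{\xi^k\in\Xi}\ \sum_kU(\xi^k,z_k)\quad\text{subject to}\quad\sum_kc(\xi^k,z_k)=0.\tag{4}$$
With $g=U+\theta^\top c$, its value is $\sup\inf L_N$ and its Lagrangian dual is $\inf\sup L_N$. A saddle point consists of prices and individually optimal choices that satisfy the constraint.

## IV. Problem statement

Let $\Theta\subset\mathbb R^p$ be convex and let $\Xi$ be a nonempty closed subset of a Euclidean space. Let $g$ be continuous, and convex in $\theta\in\Theta$. The samples $z_k\in\mathbb R^m$ are independent and have a continuous density $\rho$, supported in the interior of a closed ball $D$. Set
$$\phi(\theta,z)=\sup_{\xi\in\Xi}g(\theta,\xi,z),\qquad\Phi(\theta)=\mathbb E\phi(\theta,z),$$
and suppose that $\Phi$ has a minimizer $\theta^*$ in the interior of $\Theta$. The *gap* is
$$\Gamma_N=\frac1N\Big(\inf_\theta\sup_{\{\xi^k\}}L_N-\sup_{\{\xi^k\}}\inf_\theta L_N\Big)\ge0 .$$

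A *mixed saddle point* consists of $\theta\in\Theta$ and compactly supported probability measures $q_k$ on the maximizers of $g(\theta,\cdot,z_k)$, such that $\theta$ minimizes $\sum_k\int g(\cdot,\xi,z_k)\,dq_k$. Such a $\theta$ also minimizes $\sum_k\phi(\cdot,z_k)$. Sample $k$ is *split* if $q_k$ is not a point mass. A mixed saddle point without split samples is a saddle point of $L_N$, and then $\Gamma_N=0$. In the case (2), $N^{-1}\sum_kq_k$ is a least favorable distribution.

Our goal is to find the limiting behavior of the split samples and of $\Gamma_N$. To state the hypotheses, we classify the points $z$ in the interior of $D$.

- $z$ is *simple* if $\phi$ is $C^{1,1}$ near $(\theta^*,z)$.
- $z$ is a *tie* if $\Xi$ is the union of two closed sets such that the maxima $\phi^+$ and $\phi^-$ of $g$ over them are $C^{1,1}$ near $(\theta^*,z)$, agree at that point, and have different $z$-gradients there. We call $\phi^\pm$ the *branches*.
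- $z$ is *exceptional* otherwise.

For instance, let $\Xi=\mathbb R^m$ and let $g$ be smooth and coercive. A unique nondegenerate maximizer gives a simple point, and exactly two nondegenerate maximizers give a tie.

The ties form a $C^1$ hypersurface $S$, and their union with the simple points is open. Hence the set $Z$ of exceptional points in the support of $\rho$ is compact.

**Assumption IV.1** *(Nondegeneracy at the population optimizer):*

(i) We have $g(\theta,\xi,z)\to-\infty$ as $\|\xi\|\to\infty$ in $\Xi$, uniformly for $z\in D$ and $\theta$ near $\theta^*$. Let $\Xi^*$ be the compact set of all maximizers of $g(\theta^*,\cdot,z)$ with $z\in D$. Near $\{\theta^*\}\times\Xi^*\times D$, the function $g$ is $C^2$ and, for some $c_0>0$,
$$\|\nabla_zg(\theta,\xi,z)-\nabla_zg(\theta,\xi',z)\|\ge c_0\|\xi-\xi'\|.\tag{5}$$

(ii) We have $\mathcal H^{m-1}(Z)=0$, and almost surely $\phi$ is $C^2$ near $(\theta^*,z)$.

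(iii) The matrix $A=\mathbb E\nabla_\theta^2\phi(\theta^*,z)$ is positive definite, and $\nabla_\theta\phi(\theta^*,z)$ is nonlattice. •

This assumption is in force in Sections V and VI. It involves no concavity in $\xi$. Condition (5) is automatic for (2), because $\nabla_zg=2\lambda(\xi-z)$.

Label the two branches measurably along $S$, and define, at $\theta=\theta^*$,
$$a(z)=\nabla_\theta\phi^+-\nabla_\theta\phi^-,\qquad\nu(dz)=\frac{\rho(z)\,\mathcal H^{m-1}|_S(dz)}{\|\nabla_z\phi^+-\nabla_z\phi^-\|},$$
$$B=\int_Saa^\top d\nu,\qquad H=A+B .$$
Section V shows that $H$ is the Hessian of $\Phi$ at $\theta^*$ and that samples near $Z$ are negligible. Section VI proves the limit law, and Section VII examines the assumption.

## V. Curvature and exceptional samples

Near $Z$, the Hessian of $\phi$ may be unbounded and ties may accumulate. This section controls both effects without describing the singularities.

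By Assumption IV.1(i), there are a closed ball $T$ about $\theta^*$ and a compact neighborhood $\Xi_0$ of $\Xi^*$ with two properties. All maximizers for $(\theta,z)\in T\times D$ lie in $\Xi_0$, and $g$ is $C^2$ and satisfies (5) near $T\times\Xi_0\times D$. Let $\Lambda$ bound the Hessian of $g$ on this set. Then $\phi$ is Lipschitz on $T\times D$, and $\phi+\frac\Lambda2(\|\theta\|^2+\|z\|^2)$ is convex there.

By (5) and Lipschitz extension, there is a Lipschitz map $\Psi$ with
$$\nabla_\theta g=\Psi(\theta,z,\nabla_zg)\quad\text{on }T\times\Xi_0\times D.\tag{6}$$
Condition (5) also makes the maximizer unique wherever $\phi$ is differentiable in $z$. The same holds for each branch near a tie. Thus, for each $\theta$ interior to $T$ and almost every $z$, the gradient $\nabla_\theta\phi$ exists and equals $\Psi(\theta,z,\nabla_z\phi)$.

Below, $C$ and $c$ are positive constants that depend only on the problem.

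### A. The Hessian of the expected value

**Lemma V.1** *(The gradient is Lipschitz in mean):* For every open ball $U\subset D$ of radius $r$ and all $\theta,\theta'$ interior to $T$,
$$\int_U\|\nabla_\theta\phi(\theta',z)-\nabla_\theta\phi(\theta,z)\|\,dz\le Cr^{m-1}\|\theta'-\theta\| .$$

*Proof:* By (1), $\mathrm{TV}_U(\nabla_z\phi(\theta,\cdot))\le Cr^{m-1}$. By (6), the same bound holds for $\nabla_\theta\phi(\theta,\cdot)$. For almost every $z$,
$$\phi(\theta',z)-\phi(\theta,z)=\int_0^1(\theta'-\theta)^\top\nabla_\theta\phi(\theta+t(\theta'-\theta),z)\,dt .$$
Taking total variations in $z$ gives
$$\int_U\|\nabla_z\phi(\theta',z)-\nabla_z\phi(\theta,z)\|\,dz\le Cr^{m-1}\|\theta'-\theta\|.$$
A second use of (6) proves the claim. ∎

Given a small $\eta>0$, cover $Z$ by finitely many open balls in $D$, centered in $Z$, with radii $r_i\le\eta$ and $\sum_ir_i^{m-1}\le\eta$. Since $\nu$ is $\sigma$-finite, we can choose them with $\nu$-null boundaries. Let $O$ be their union, which is empty if $Z$ is, and let $Q=\operatorname{supp}\rho\setminus O$. Lemma V.1 gives
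$$\mathbb E\big[\mathbf 1_O\|\nabla_\theta\phi(\theta',z)-\nabla_\theta\phi(\theta,z)\|\big]\le C\eta\|\theta'-\theta\|.\tag{7}$$
Let $A_Q$ and $B_Q$ be the integrals defining $A$ and $B$, restricted to $Q$.

By compactness, $Q$ has a finite partition into Borel *pieces* with $\nu$-null boundaries, each contained in a ball of one of two kinds. On the first kind, $\phi$ is $C^{1,1}$ for $\theta$ near $\theta^*$. On the second, $\phi=\max\{\phi^+,\phi^-\}$ as in the definition of a tie, and one partial $z$-derivative of $\Delta=\phi^+-\phi^-$ is bounded away from zero.

Let $V$ be a piece of the second kind, and let $\theta_N\to\theta^*$ and $r_N\downarrow0$. Use $\Delta(\theta_N,\cdot)$ as a coordinate on $V$. Dominated convergence shows that
$$r_N^{-1}\,\mathbb P\big(z\in V,\ (z,\Delta(\theta_N,z)/r_N)\in\cdot\,\big)\to\nu|_V\otimes ds\tag{8}$$
weakly on every strip $|s|\le\bar s$.

**Proposition V.2** *(Smooth and tie contributions to the Hessian):* The matrices $A$ and $B$ are finite, $A_Q\to A$ and $B_Q\to B$ as $\eta\to0$, and
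$$\nabla\Phi(\theta^*+h)=Hh+o(\|h\|).$$

*Proof:* By dominated convergence, $\nabla\Phi=\mathbb E\nabla_\theta\phi$, and this vanishes at $\theta^*$. For $z\in Q$, write $\nabla_\theta\phi(\theta^*+h,z)-\nabla_\theta\phi(\theta^*,z)$ as a sum of two terms.

The first is the change along the branch active at $\theta^*$. It is uniformly $O(\|h\|)$ on $Q$, and equals $\nabla^2_\theta\phi(\theta^*,z)h+o(\|h\|)$ almost surely. It therefore contributes $A_Qh+o(\|h\|)$.

The second is the change caused by switching branches. Take $h=r_Ne_N$ with unit vectors $e_N\to e$, and put $s=\Delta(\theta^*,z)/r_N$. The term equals
$$\big(\mathbf 1\{s+\nabla_\theta\Delta^\top e+o(1)>0\}-\mathbf 1\{s>0\}\big)\big(\nabla_\theta\Delta+o(1)\big).$$
By (8), it contributes $r_NB_Qe+o(r_N)$. Together with (7), this gives
$$\|\nabla\Phi(\theta^*+h)-(A_Q+B_Q)h\|\le(C\eta+o(1))\|h\|.$$

Lemma V.1 makes $\nabla\Phi$ Lipschitz, so $A_Q+B_Q$ is bounded uniformly in $\eta$. Every point of $\operatorname{supp}\rho\setminus Z$ lies in $Q$ for small $\eta$. Fatou's lemma gives finiteness, and dominated convergence as $\eta\to0$ gives the other claims. ∎

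### B. Samples near the exceptional set

**Lemma V.3** *(Strong convexity of the empirical problem):* After shrinking $T$, there are $\alpha>0$ with $A\succeq4\alpha I$ and events $\mathcal A_N$ of probability at least $1-Ce^{-cN}$ on which the following hold.

(i) The sum of any $N-1$ of the functions $\phi(\cdot,z_k)$ is $\alpha N$-strongly convex on $T$.

(ii) The full sum has a unique minimizer $\hat\theta$, which is interior to $T$.

*Proof:* Choose a compact set $R_0$ such that $\phi$ is $C^2$ near $\{\theta^*\}\times R_0$ and $\mathbb E[\mathbf 1_{R_0}\nabla^2_\theta\phi(\theta^*,z)]\succeq4\alpha I$ for some $\alpha>0$. Shrink $T$ so that, for $z\in R_0$, this Hessian varies by at most $\alpha$ on $T$.

By Hoeffding's inequality, outside an exponentially unlikely event the samples in $R_0$ contribute a Hessian of at least $2\alpha NI$. Each contributes a bounded amount, and the remaining terms are convex. This proves (i).

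The gradients at $\theta^*$ are bounded and centered. Their sum therefore has norm below $\alpha N/2$ times the radius of $T$, outside another exponentially unlikely event. This and convexity give (ii). ∎

On $\mathcal A_N$, the mixed saddle points are the families of measures on the maximizers at $\hat\theta$ that satisfy
$$\sum_k\int\nabla_\theta g(\hat\theta,\xi,z_k)\,dq_k(\xi)=0.\tag{9}$$
They form a convex set, which is nonempty by Danskin's formula.

**Lemma V.4** *(Samples near $Z$ are rarely split):* For large $N$, the probability that $\mathcal A_N$ holds and some mixed saddle point splits a sample in $O$ is at most $C\eta$.

*Proof:* Fix $z_2,\dots,z_N$ such that $F=\sum_{k\ge2}\phi(\cdot,z_k)$ is $\alpha N$-strongly convex on $T$, with $\alpha N\ge2\Lambda$. The function
$$W(z)=\tfrac\Lambda2\|z\|^2+\min_{\theta\in T}\big(F(\theta)+\phi(\theta,z)\big)$$
is a partial minimum of a jointly convex function. Hence it is convex on $D$, and its Lipschitz constant does not depend on $N$. We show that splitting forces $W$ to have curvature of order $N$.

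Suppose that for $z_1=z$ there is a mixed saddle point with $\hat\theta$ interior to $T$ and $q_1$ not a point mass. Write $g_\theta(q)$ and $g_z(q)$ for the averages of $\nabla_\theta g(\hat\theta,\cdot,z)$ and $\nabla_zg(\hat\theta,\cdot,z)$ under $q$. Let $\xi_0$ maximize $\|\nabla_zg-g_z(q_1)\|$ over the support of $q_1$. The maximum $\tau_0$ is positive by (5).

For $0\le\tau\le\tau_0$, let $q^\tau=(1-\tau/\tau_0)q_1+(\tau/\tau_0)\delta_{\xi_0}$. The values of $\nabla_zg$ on the support of $q_1$ differ by at most $2\tau_0$. So, by (6), there is a unit vector $e$ with
$$g_z(q^\tau)=g_z(q_1)+\tau e,\qquad\|g_\theta(q^\tau)-g_\theta(q_1)\|\le C\tau .$$
The measure $q^\tau$ is carried by maximizers, and $-g_\theta(q_1)\in\partial F(\hat\theta)$ by (9). Therefore
$$\phi(\hat\theta+v,z+h)\ge\phi(\hat\theta,z)+g_\theta(q^\tau)^\top v+g_z(q^\tau)^\top h-\tfrac\Lambda2(\|v\|^2+\|h\|^2),$$
$$F(\hat\theta+v)\ge F(\hat\theta)-g_\theta(q_1)^\top v+\tfrac{\alpha N}2\|v\|^2 .$$
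Adding these and minimizing over $v$ yields
$$W(z+h)\ge W(z)+\big(\Lambda z+g_z(q_1)+\tau e\big)^\top h-C\tau^2/N .$$

Taking $\tau=0$ shows that $\Lambda z+g_z(q_1)\in\partial W(z)$. Now take $h=re$ and $\tau=Nr/(2C)$, and let $r\downarrow0$. We get $\operatorname{tr}\nabla^2W(z)\ge cN$ whenever $W$ is twice differentiable at $z$.

By (1), such points occupy volume at most $C\eta/N$ in $O$. Multiply by $\max\rho$, integrate over the other samples, and sum over the $N$ indices. ∎

## VI. Limit law of the split samples and the gap

We first construct the limiting object and then prove convergence to it. Let $\{\zeta_1,\dots,\zeta_K\}$ be a random finite subset of $S$ whose law on $\{K=k\}$, with the points listed in random order, is
$$\frac{\det A}{\det H}\,\frac1{k!}\,\det\big[a(\zeta_i)^\top A^{-1}a(\zeta_j)\big]_{i,j\le k}\ \nu(d\zeta_1)\cdots\nu(d\zeta_k).\tag{10}$$
The empty determinant is one. This is a determinantal point process, cf. [23]. Let $w_1,w_2,\dots$ be independent and uniform on $(0,1)$.

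Independently, take a Poisson process of triples $(z_j',a_j,s_j)$ with intensity $\mu\otimes ds$ on $s\ge0$. Here $\mu$ is the sum of the images of $\nu$ under $z\mapsto(z,a(z))$ and $z\mapsto(z,-a(z))$. Define
$$G=\inf_{\sigma\in\{0,1\}^K,\ J\text{ finite}}\Big\{\sum_{j\in J}s_j+\frac12\Big\|\sum_{i\le K}(\sigma_i-w_i)a(\zeta_i)+\sum_{j\in J}a_j\Big\|^2_{A^{-1}}\Big\}.\tag{11}$$
The vector $\sigma$ rounds the split samples. The set $J$ moves nearly tied samples to their second-best branch, and the quadratic term is the cost of the remaining imbalance.

**Lemma VI.1** *(Properties of the limit):* Formula (10) defines a probability law with $K\le p$, and
$$\mathbb E\,t^K=\frac{\det(A+tB)}{\det(A+B)}.\tag{12}$$
The variable $G$ is bounded. Almost surely, $G=0$ if and only if $K=0$.

*Proof:* By the integral form of the Cauchy–Binet formula, $\frac1{k!}\int\det[a(\zeta_i)^\top A^{-1}a(\zeta_j)]\,d\nu^k$ is the $k$th elementary symmetric function of the eigenvalues of $A^{-1}B$. This gives (12), and $t=1$ gives total mass one. Taking $J=\emptyset$ shows that $G$ is bounded and vanishes when $K=0$.

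If $K\ge1$, the vectors $a(\zeta_i)$ are almost surely linearly independent. Hence $c_\sigma=\sum_i(\sigma_i-w_i)a(\zeta_i)\ne0$ for every $\sigma$. Put
$$X(u)=\tfrac12\|u\|_A^2+\sum_j(a_j^\top u-s_j)_+ .$$
Since $\frac12\|y\|^2_{A^{-1}}\ge-u^\top y-\frac12\|u\|_A^2$, the expression in braces in (11) is at least $-u^\top c_\sigma-X(u)$ for every $u$ and $J$.

The function $X$ is convex and nonnegative, $X(0)=0$, and $\mathbb EX(u)=\frac12\|u\|_H^2$. Thus $X(ru)/r\downarrow0$ almost surely as $r\downarrow0$. Choosing $u=-rc_\sigma$ with small $r$ gives $G>0$. ∎

**Theorem VI.2** *(Determinantal law of min-max interchangeability):* Let Assumption IV.1 hold. With probability tending to one, there is exactly one mixed saddle point and each of its measures has at most two atoms. Let $\underline w_k$ be the smaller mass of a split sample. Then
$$\Big(\{(z_k,\underline w_k):k\text{ split}\},\ N^2\Gamma_N\Big)\ \longrightarrow\ \Big(\{(\zeta_i,\min\{w_i,1-w_i\})\}_{i\le K},\ G\Big)\tag{13}$$
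in law. In particular,
$$\lim_{N\to\infty}\mathbb P(L_N\text{ has a saddle point})=\lim_{N\to\infty}\mathbb P(\Gamma_N=0)=\frac{\det A}{\det H}.\tag{14}$$

*Proof:* Denote the two sides of (13) by $\mathcal O_N$ and $\mathcal O$. Let $\mathcal M_k$ be the space of unordered $k$-tuples in $\mathbb R^{m+1}$ paired with one real number, with the quotient Euclidean metric. Fix $k\le p$ and an open set $I\subset\mathcal M_k$. Let $E_N$ be the event that the mixed saddle point is unique, has the stated form, and satisfies $\mathcal O_N\in I$. We prove
$$\liminf_N\mathbb P(E_N)\ge\mathbb P(\mathcal O\in I).\tag{15}$$
Since the law of $\mathcal O$ has total mass one, this lower bound gives the uniqueness claim and, by the portmanteau theorem, (13).

For (14), a mixed saddle point without split samples is a saddle point, and a saddle point forces $\Gamma_N=0$. Both lower limits are thus at least $\mathbb P(K=0)$. Both upper limits are at most $\mathbb P(G=0)=\mathbb P(K=0)$.

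For $\kappa>0$, let $I_\kappa$ consist of the points of $I$ at distance greater than $\kappa$ from its complement. We use two further small parameters, $\eta$ from Section V and $\delta>0$. Limits are taken in the order $N\to\infty$, $\delta\to0$, $\eta\to0$, $\kappa\to0$. For small $\eta$ we have $\alpha I\preceq A_Q\preceq A$. Fix
$$\bar a=1+2\max_{T\times\Xi_0\times D}\|\nabla_\theta g\|,\quad b=p\bar a+1,\quad R=\frac b\alpha+1,\quad\bar s=\bar aR+\frac{b^2}\alpha .$$

*Local coordinates.* Fix $t\in\mathbb R^p$, put $\theta_N=\theta^*+t/\sqrt N$, and write $\theta=\theta_N+u/N$ with $u\in\mathbb B_R$. For a sample $z_j\in Q$, let $\phi_j^0$ be its branch active at $\theta_N$. On a piece of the first kind this is $\phi(\cdot,z_j)$ itself. On a piece of the second kind, let $\phi^1_j$ be the other branch, and set
$$s_j=N(\phi_j^0-\phi_j^1)(\theta_N)\ge0,\qquad a_j=\nabla(\phi^1_j-\phi_j^0)(\theta_N).$$
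Call the sample *marginal* if $s_j\le\bar s$. Since $\bar s>\bar aR$, the other samples in $Q$ keep their branch throughout $\mathbb B_R$.

Let $\Pi_N$ be the list of marks $(z_j,a_j,s_j)\in D\times\mathbb B_{\bar a}\times[0,\bar s]$ of the marginal samples. Define also
$$Y_N=-\sum_{j=1}^N\nabla_\theta\phi(\theta_N,z_j),$$
$$\mathcal E_N(u)=N\sum_{z_j\in O}\Big(\phi(\theta_N+\tfrac uN,z_j)-\phi(\theta_N,z_j)-\tfrac1Nu^\top\nabla_\theta\phi(\theta_N,z_j)\Big).$$
The function $\mathcal E_N$ is convex and nonnegative. By (7), $\mathbb E\mathcal E_N(u)\le C\eta\|u\|^2$.

*Joint local limit.* Let $\mathsf P$ be the law of the Poisson process in (11), restricted to $z'\in Q$ and $s\le\bar s$ and listed in random order. Its intensity is finite. By (8) with $r_N=1/N$, the list $\Pi_N$ converges in law to $\mathsf P$.

Put $\mathsf m=\mathrm{vol}\otimes\mathsf P$, and let $\gamma$ be the centered Gaussian density with the covariance of $\nabla_\theta\phi(\theta^*,z)$. For every nonnegative $h\in C_c$ of the pair $(Y,\Pi)$, we claim that
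$$N^{p/2}\,\mathbb Eh(Y_N,\Pi_N)\to\gamma(Ht)\int h\,d\mathsf m,\tag{16}$$
$$\limsup_NN^{p/2}\,\mathbb E\big[h(Y_N,\Pi_N)\mathcal E_N(u)\big]\le C\eta\|u\|^2\gamma(Ht)\int h\,d\mathsf m .\tag{17}$$

Condition on the indices and values of the marginal samples. Their number is bounded on the support of $h$, and so is their contribution to $Y_N$. The other samples are independent, and each is conditioned on an event of probability $1-O(1/N)$. Their gradients converge in law to $\nabla_\theta\phi(\theta^*,z)$. By Proposition V.2, these gradients have mean $(Ht+o(1))/\sqrt N$. Lemma II.1 gives (16).

For (17), expand $\mathcal E_N$ as a sum and, in each term, condition also on the sample in that term. This causes one more bounded shift of $Y_N$, so Lemma II.1 applies uniformly with the same limit. Summing the expectations of the terms gives (17).

*The reduced problem.* For a set $J$ of marginal samples, form a sum with one term per sample. Use $\phi_j^1$ for $j\in J$, use $\phi_j^0$ for the other samples in $Q$, and use the tangent plane of $\phi(\cdot,z_j)$ at $\theta_N$ for samples in $O$. Evaluate at $\theta_N+u/N$, subtract $\sum_j\phi(\theta_N,z_j)$, and multiply by $N$. Call the result $X^J_N(u)$.

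With the same centering and scaling, the true objective $\sum_j\phi(\cdot,z_j)$ equals $\max_JX_N^J+\mathcal E_N$ on $\mathbb B_R$. We compare $X_N^J$ with
$$X^J(u)=\tfrac12\|u\|^2_{A_Q}-Y_N^\top u+\sum_{j\in J}(a_j^\top u-s_j).$$
For $z_j\in Q$, the quantity
$$\sup_{u\in\mathbb B_R}\big\|N\big(\nabla\phi_j^0(\theta_N+\tfrac uN)-\nabla\phi_j^0(\theta_N)\big)-\nabla^2_\theta\phi(\theta^*,z_j)u\big\|$$
is uniformly bounded and tends to zero almost surely. Apply Hoeffding's inequality, with deviation $N^{-1/4}$, to these quantities and to $\mathbf 1_Q\nabla_\theta^2\phi(\theta^*,z_j)$. Outside an event of probability $o(N^{-p/2})$, we obtain
$$\max_J\|X_N^J-X^J\|_{C^1(\mathbb B_R)}=o(1),\tag{18}$$
uniformly while the number of marginal samples is bounded.

Call the dataset *good* if $\mathcal A_N$ and (18) hold, and
$$\max_{\mathbb B_{3\delta}}\mathcal E_N\le\sqrt\eta\,\delta^2,\qquad\max_{\mathbb B_R}\mathcal E_N\le\sqrt\eta .\tag{19}$$
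The maximum of $\mathcal E_N$ on a ball is at most the sum of its values at the vertices of a circumscribed cube. Markov's inequality, (16) and (17) therefore give
$$\liminf_NN^{p/2}\,\mathbb E\big[h(Y_N,\Pi_N)\mathbf 1_{\rm good}\big]\ge(1-C\sqrt\eta)\,\gamma(Ht)\int h\,d\mathsf m .\tag{20}$$

*Identification of the split samples.* Let $\mathcal U$ be the set of pairs $(Y,\Pi)$ with the following properties. There are $k$ marks, numbered $1,\dots,k$, a vector $u_0$ with $\|u_0\|<\delta$, and weights $w\in(0,1)^k$ such that
$$Y=A_Qu_0+\sum_{i\le k}w_ia_i,\qquad s_i=a_i^\top u_0\quad(i\le k).\tag{21}$$
All other marks have $s_j>3\bar a\delta$. If $k\ge1$, the least singular value $\varsigma$ of $\mathbf a=(a_1,\dots,a_k)$ satisfies
$$\varsigma\min_i\min\{w_i,1-w_i\}>\sqrt\delta .\tag{22}$$

The linear map $(u_0,w)\mapsto(Y,s_1,\dots,s_k)$ in (21) has absolute determinant
$$\left|\det\begin{pmatrix}A_Q&\mathbf a\\\mathbf a^\top&0\end{pmatrix}\right|=\det A_Q\,\det(\mathbf a^\top A_Q^{-1}\mathbf a)>0.\tag{23}$$
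Thus $\mathcal U$ is open and $(u_0,w)$ is a continuous function on it. For small $\delta$ we have $\|Y\|\le b$ on $\mathcal U$.

Suppose the dataset is good, $(Y_N,\Pi_N)$ lies in a fixed compact subset of $\mathcal U$, and $N$ is large. By (21), $u_0$ minimizes the $\alpha$-strongly convex function $\max_JX^J$. By (18) and (19), the minimizer $\hat u$ of the true objective on $\mathbb B_{3\delta}$ satisfies $\|\hat u-u_0\|\le C\eta^{1/4}\delta<\delta$. It is interior, so $\hat\theta=\theta_N+\hat u/N$, and
$$\|\hat\theta-\theta_N\|\le\delta'/N,\qquad\delta':=(1+C\eta^{1/4})\delta .\tag{24}$$

At $\hat\theta$, every sample in $Q$ other than the $k$ selected ones has a unique maximizer. In any mixed saddle point, a selected sample puts some mass $w_i'\in[0,1]$ on the maximizer of branch 1 and the rest on the maximizer of branch 0.

By (19), the subgradients of $\mathcal E_N$ on $\mathbb B_{2\delta}$ have norm at most $\sqrt\eta\,\delta$. Comparing (9) with (21) gives $\|\mathbf a(w'-w)\|\le C\delta$. By (22),
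$$\|w'-w\|\le C\sqrt\delta\,\min_i\min\{w_i,1-w_i\}.\tag{25}$$
So every mixed saddle point splits these $k$ samples and no other sample in $Q$.

If, in addition, no mixed saddle point splits a sample in $O$, then the mixed saddle point is unique. Indeed, two of them must agree on the unsplit samples, because their average is also a mixed saddle point. The weights are then determined by (9), since the $k$ gradient differences at $\hat\theta$ are linearly independent.

*Identification of the gap.* We stay on the same event. After centering and scaling, $\inf\sup L_N$ equals $\min_u\max_JX^J$ up to an error $C\sqrt\eta$. We claim that $\sup\inf L_N$ equals $\max_J\min_uX^J$ up to the same error.

Let $J^*$ maximize $\min_{\mathbb B_R}X^J$, and let $u^*$ be the corresponding minimizer. Strong convexity and $X^{J^*}(0)\le0$ give
$$-\frac{b^2}{2\alpha}\le\min_{\mathbb B_R}X^\emptyset\le X^{J^*}(u^*)\le-\frac\alpha2\|u^*\|^2 .$$
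Hence $\|u^*\|\le R-1$. It follows that $X^{J^*}(u^*)=\max_J\min_{u\in\mathbb R^p}X^J$.

For the upper bound, take any $\xi^1,\dots,\xi^N$. Let $J$ consist of the marginal samples whose $\xi^j$ is outside the closed set defining branch 0. The centered and scaled $L_N$ is at most $X_N^J+\mathcal E_N$ on $\mathbb B_R$. Its infimum is therefore at most $X^{J^*}(u^*)+C\sqrt\eta$.

For the lower bound, replace each tangent plane in $X_N^{J^*}$ by $g(\cdot,\xi^j,z_j)$, where $\xi^j$ is the maximizer at $\theta_N$. The resulting $C^1$ function lies between $X_N^{J^*}$ and $X_N^{J^*}+\mathcal E_N$. On the boundary of $\mathbb B_R$, $X^{J^*}$ exceeds its minimum by at least $\alpha/2$. So, for small $\eta$, the new function has an interior minimizer.

At that minimizer, give each sample in $Q$ the maximizer of its assigned branch. For the resulting $\xi^1,\dots,\xi^N$, the gradient $\nabla_\theta L_N$ vanishes. By convexity the point minimizes $L_N$ over $\Theta$, and the centered and scaled value is at least $X^{J^*}(u^*)-o(1)$. This proves the claim, and so
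$$\Big|N^2\Gamma_N-\big(\min_u\max_JX^J-\max_J\min_uX^J\big)\Big|\le C\sqrt\eta .\tag{26}$$

*Integration over the position of the optimizer.* To $(Y,\Pi)\in\mathcal U$, associate the point of $\mathcal M_k$ formed by the pairs $(z_i,\min\{w_i,1-w_i\})$ and the reduced gap in (26). This map is continuous. Let $\mathcal U'$ be the preimage of $I_\kappa$.

Let $E_N'$ be the event that $\mathcal A_N$ holds and that either $E_N$ holds or some mixed saddle point splits a sample in $O$. By Lemma V.4, $\mathbb P(E_N')\le\mathbb P(E_N)+C\eta$.

Take $\eta$ and $\delta$ small relative to $\kappa$. By (25) and (26), for large $N$ a good dataset with $(Y_N,\Pi_N)$ in a fixed compact subset of $\mathcal U'$ satisfies $E_N'$ and (24). Apply (20) to functions $0\le h\le1$ in $C_c(\mathcal U')$ and take the supremum over $h$. For every $t$,
$$\liminf_NN^{p/2}\,\mathbb P\Big(E'_N,\ \big\|\hat\theta-\theta^*-\tfrac t{\sqrt N}\big\|\le\tfrac{\delta'}N\Big)\ge(1-C\sqrt\eta)\,\gamma(Ht)\,\mathsf m(\mathcal U').$$
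By Fubini's theorem, the integral over $t$ of the expression under the lower limit is exactly $\mathrm{vol}(\mathbb B_{\delta'})\,\mathbb P(E_N')$. Moreover, $\int\gamma(Ht)\,dt=1/\det H$. Fatou's lemma gives
$$\liminf_N\mathbb P(E_N)\ge\frac{1-C\eta^{1/4}}{\det H}\,\frac{\mathsf m(\mathcal U')}{\mathrm{vol}(\mathbb B_\delta)}-C\eta .\tag{27}$$

*Evaluation of the limit.* Compute $\mathsf m(\mathcal U')$ by applying the Mecke formula to the $k$ selected marks. Change variables from $(Y,s_1,\dots,s_k)$ to $(u_0,w)$, with Jacobian (23), and write $u_0=\delta u'$. The conditions $s_i\ge0$ become $a_i^\top u'\ge0$.

As $\delta\to0$, condition (22) and the condition on the other marks eventually hold at almost every point where the Jacobian is positive. The reduced gap converges to its value at $u_0=0$, where $\min_u\max_JX^J=0$. That value is $G_Q$, defined as in (11) with $A_Q$ in place of $A$ and with Poisson points in $Q$ only. The restriction $s_j\le\bar s$ has no effect, because $G_Q\le b^2/(2\alpha)<\bar s$.

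The intensity $\mu$ counts both signs of each $a_i$. For almost every $u'$, the conditions $a_i^\top u'\ge0$ select exactly one of the $2^k$ sign patterns. The rest of the limiting integrand is invariant under $(a_i,w_i)\mapsto(-a_i,1-w_i)$. Fatou's lemma thus yields
$$\liminf_{\delta\to0}\frac{\mathsf m(\mathcal U')}{\mathrm{vol}(\mathbb B_\delta)}\ge\frac{\det A_Q}{k!}\int_{(S\cap Q)^k}\det(\mathbf a^\top A_Q^{-1}\mathbf a)\ \mathbb P(\mathcal O_Q\in I_\kappa\mid\zeta_1,\dots,\zeta_k)\,d\nu^k,$$
where $\mathcal O_Q$ is $\mathcal O$ with $G_Q$ in place of $G$.

Finally, $G_Q\ge G$, because $A_Q\preceq A$ and fewer Poisson points are available. Each finite set $J$ is available for small $\eta$, and $A_Q\to A$. Hence $G_Q\to G$ almost surely. Let $\eta\to0$ in (27), using Fatou's lemma again, and then let $\kappa\to0$. In view of (10), this proves (15). ∎

**Remark VI.3** *(Comparison with the Shapley–Folkman bound):* By (12), $K$ is distributed as a sum of $p$ independent Bernoulli variables whose parameters are the eigenvalues of $H^{-1}B$. The worst-case count $p$ of split samples is therefore replaced by a law with mean $\operatorname{tr}(H^{-1}B)$. The worst-case gap $O(1/N)$ is replaced by a gap that is either zero or of exact order $N^{-2}$ in probability. The limit (14) equals one if and only if $a=0$ holds $\nu$-almost everywhere. For (4), it is the limiting probability that strong duality holds. •

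We now return to the cooperative setting of [1].

**Corollary VI.4** *(Saddle points of the augmented Lagrangian):* Let (2) satisfy Assumption IV.1. For any connected graphs and any assignments of samples to agents, the probability that $\tilde L_{\mathrm{aug}}$ has a saddle point converges to $\det A/\det H$.

*Proof:* At a saddle point of (3), maximality in $\omega$ forces consensus. Restricting the minimization to consensus vectors then gives a saddle point of $L_N$.

Conversely, take a saddle point of $L_N$ on $\mathcal A_N$ and give every agent the copy $\hat\theta$. By (9), the gradients of the agents' local terms sum to zero. Their stack therefore lies in the range of $\mathsf L\otimes I$, and some $\omega$ cancels it. By convexity this gives a saddle point of (3). Now apply (14). ∎

## VII. Losses that meet the hypotheses

Here we show that, in the DRO setting, the geometric condition in Assumption IV.1(ii) requires no special structure of the loss. Let $\Xi=\mathbb R^m$. Let $\Theta_0$ be the open set of $(x,\lambda)$, with $\lambda>0$, around which the coercivity in Assumption IV.1(i) holds.

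**Proposition VII.1** *(Generic validity for smooth losses):* Let $f$ be $C^3$ and convex in $x$.

(i) For almost every $(v,\epsilon)\in\mathbb R^d\times(0,\infty)$, the problem with loss $f(x,\xi)+v^\top x$ and radius $\epsilon$ satisfies Assumption IV.1(i)–(ii) at every minimizer $\theta^*\in\Theta_0$.

(ii) Suppose Assumption IV.1(i)–(ii) holds. If $\nabla^2_xf\succ0$, then $A\succ0$. If $f$ is analytic and $\nabla_\theta\phi(\theta^*,z)$ has nonsingular covariance, then this gradient is nonlattice.

*Proof:* Assumption IV.1(i) holds throughout $\Theta_0$. Call $(\theta,z)$ *degenerate* if there are at least three maximizers, or if some maximizer has singular Hessian in $\xi$. By the implicit function theorem, every other pair is a tie or a point near which $\phi$ is $C^2$. The degenerate pairs form a relatively closed set that does not depend on $(v,\epsilon)$.

Fix $x$, write $\ell=f(x,\cdot)$, and use the coordinates $(\lambda,y)=(\lambda,2\lambda z)$. Three maximizers give three noncollinear subgradients $(-\|\xi\|^2,\xi)$ of the convex function
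$$(\lambda,y)\mapsto\sup_\xi\big(\ell(\xi)-\lambda\|\xi\|^2+y^\top\xi\big).$$
For a convex function on an open subset of $\mathbb R^{m+1}$, the points where the subdifferential has dimension at least two form a set of $\sigma$-finite $\mathcal H^{m-1}$ measure [24]. This set is thus $\mathcal H^m$-null.

Next let $\xi$ be a maximizer whose Hessian has a unit null vector $e$. Then $\lambda=\lambda(\xi):=\frac12\lambda_{\max}(\nabla^2\ell(\xi))$. So $(\lambda,y)$ is the image of $\xi$ under the locally Lipschitz map
$$M(\xi)=\big(\lambda(\xi),\ 2\lambda(\xi)\xi-\nabla\ell(\xi)\big).$$
Maximality along the line through $\xi$ in direction $e$ forces $\partial_e^3\ell(\xi)=0$. The function $2\lambda(\cdot)-\partial_e^2\ell$ is nonnegative and vanishes at $\xi$. If $M$ is differentiable at $\xi$, it follows that $\partial_e\lambda(\xi)=0$, and hence $\partial_eM(\xi)=0$. By the area formula [25], these pairs $(\lambda,y)$ also form an $\mathcal H^m$-null set.

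By the coarea inequality [25, 2.10.25], for almost every $\lambda$ the degenerate $z$ form an $\mathcal H^{m-1}$-null set. The set of $\theta$ with this property is Borel, since the degenerate set is closed. By Fubini's theorem, Assumption IV.1(ii) holds outside a null subset of $\Theta_0$.

Write $\Phi=\Phi_0+v^\top x+\lambda\epsilon^2$. A minimizer in $\Theta_0$ satisfies $(v,\epsilon^2)=-\nabla\Phi_0(\theta^*)$. The proof of Lemma V.1 uses only Assumption IV.1(i), so $\nabla\Phi_0$ is locally Lipschitz on $\Theta_0$ and maps null sets to null sets. This proves (i).

For (ii), the sample is a locally Lipschitz function of its maximizer,
$$z=\xi-\nabla_\xi f(x^*,\xi)/(2\lambda^*).$$
Hence the maximizer has a density, and by Sard's theorem it is almost surely nondegenerate. Implicit differentiation gives
$$\nabla^2_\theta\phi=\nabla_\theta^2g+(\nabla_\xi\nabla_\theta g)^\top(-\nabla^2_\xi g)^{-1}\nabla_\xi\nabla_\theta g .$$
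If $\nabla_x^2f\succ0$, a null vector $(e_x,e_\lambda)$ of $A$ has $e_x=0$ and $e_\lambda(\xi-z)=0$ almost surely. Stationarity in $\lambda$ gives $\mathbb E\|\xi-z\|^2=\epsilon^2>0$, so $e_\lambda=0$.

If $f$ is analytic, every linear combination of the entries of
$$\nabla_\theta\phi=\big(\nabla_xf,\ \epsilon^2-\|\nabla_\xi f\|^2/(2\lambda^*)^2\big)$$
is an analytic function of $\xi$. It is therefore constant or has an atomless law. Nonsingular covariance excludes the first case for every nonzero combination. ∎

## VIII. Examples

We apply the theorem to three problems in which $Z$ is empty. In the first two, $d=m=1$ and $\rho$ is symmetric with $\rho(0)>0$, so that $x^*=0$.

*1) A perturbation of least squares:* Let $f(x,\xi)=\frac12(|\xi-x|+\tau)^2$ with $\tau>0$. For $\lambda>\frac12$,
$$\phi=\lambda\epsilon^2+\psi(\lambda)(|z-x|+\tau)^2,\qquad\psi(\lambda)=\frac{\lambda}{2\lambda-1},$$
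and $\lambda^*>\frac12$. The maximizers stay away from the kink of $f$, and the only tie is $z=0$. Every nonzero linear combination of the entries of $\nabla_\theta\phi$ is a nonconstant polynomial on each half-line, so the gradient is nonlattice. At $\lambda^*$,
$$A=\operatorname{diag}\big(2\psi,\ \psi''\,\mathbb E(|z|+\tau)^2\big),\qquad B=\operatorname{diag}\big(4\psi\tau\rho(0),\ 0\big).$$
At every radius, the interchange thus holds with limiting probability $1/(1+2\tau\rho(0))$. Every value in $(0,1)$ occurs.

*2) A smooth convex-convex loss:* Let $f(x,\xi)=\ell(\xi-x)$ with $\ell(r)=\sqrt{1+r^2}$, and let $\epsilon\ge1$. Stationarity gives $\epsilon^2=\mathbb E\,\ell'(\xi)^2/(2\lambda^*)^2$, so $\lambda^*<\frac12$.

The derivative $\ell'$ is odd, and strictly concave on $[0,\infty)$ with $\ell''(0)=1>2\lambda^*$. The maximizer is therefore unique and nondegenerate for $z\ne0$. At $z=0$ there are two nondegenerate maximizers $\pm\xi_0\ne0$, so $a\ne0$.

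Since $\ell''>0$, we have $A\succ0$. The gradient $(-\ell',\epsilon^2-\ell'^2/(2\lambda^*)^2)$ has an atomless law on a parabola, so it is nonlattice. The limit in Corollary VI.4 thus lies strictly between zero and one.

*3) Dispatch with minimum output levels:* Generator $k$ produces $\xi^k\in\{0\}\cup[l,\infty)$, with $l>0$, at cost $\frac12(\xi^k)^2+z_k\xi^k$. Total output must equal a positive demand proportional to $N$. This is an instance of (4) in which $\theta$ is the price.

A generator produces $0$, $l$, or $\theta-z$, according as $\theta-z$ is below $l/2$, between $l/2$ and $l$, or above $l$. Suppose $r=\mathbb P(z<\theta^*-l)>0$. Then $A=r$ and $B=l\rho(\theta^*-l/2)$. A price that exactly clears the market exists with limiting probability
$$\frac{r}{r+l\rho(\theta^*-l/2)} .$$

## IX. Conclusions

We have determined how often the minimum and maximum can be interchanged in large separable problems with random data and no concavity. The answer is a ratio of two determinants, computed from the optimal value of a single sample. It is part of a joint limit law in which the split samples are determinantal, their weights are uniform, and the gap has order $N^{-2}$. For cooperative DRO, the ratio is the limiting probability that the saddle point sought in [1] exists.

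The results concern the existence and structure of saddle points. They do not assert that gradient dynamics find global maximizers of nonconcave problems. Future work should address singular $A$, which includes pure integer programs, samples with unbounded support, and a number of shared variables that grows with $N$.
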